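# SHARP CONDITIONS ON ORDERED BANACH SPACES FOR THE SEQUENTIAL ε-SUBDIFFERENTIAL FORMULA OF MULTI-COMPOSED CONVEX FUNCTIONS WITH MONOTONE OUTER MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a qualification-free sequential formula for the ε-subdifferential of a multi-composed convex function on a reflexive space whose intermediate spaces need not be reflexive. For epi-closed data with nested domains and everywhere nondecreasing outer mappings, and for closed ordering cones that are not subspaces, we determine exactly the ordered Banach spaces in which the formula always holds. For Dedekind σ-complete Banach lattices the condition is order continuity, the KB-property or reflexivity, depending on the position of the space in the chain and on the dimension of the decision space. We also correct the formula previously stated in reflexive spaces, and we treat location problems with infinitely many demand points.

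**Keywords.** Banach lattices; Location problems; Multi-composed convex functions; Ordered Banach spaces; Sequential ε-subdifferential calculus.

## 1. INTRODUCTION

A multi-composed convex function is obtained by passing the variable through several cone-convex mappings and then through a convex function. Such objectives occur in facility location, fractional programming and entropy optimization (see [1, 2]). Exact formulae for their ε-subdifferentials require qualification conditions. Sequential calculus, developed by Thibault [3] and Penot [4], avoids these conditions at the price of a passage to the limit.

Boţ, Csetnek and Wanka [5] obtained sequential rules for one composition with an epi-closed or a continuous inner mapping. Gutiérrez, Huerga, Novo and Thibault [6] treated ε-subdifferentials in reflexive spaces. Laghdir, Dali and Moustaid considered
$$\Theta:=f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_p$$
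with epi-closed mappings, for $\varepsilon=0$ in [7] and for $\varepsilon\ge0$ in [8, Theorem 4.1]. In the latter theorem the decision space $X$ and the target spaces $Y_0,Y_1,\dots,Y_p$ of $\psi,h_1,\dots,h_p$ are all reflexive.

Without reflexivity one has formulae with weak-star convergent nets, which can be sharpened under further assumptions on the functions [9]. In particular, Correa, Hantoute and López [10, Theorem 5] proved that the norm-sequential sum rule for two functions is equivalent to $(f_1+f_2)^{**}=f_1^{**}+f_2^{**}$. That is a joint condition on the functions. It does not tell in which ordered spaces the chain rule is free of such conditions.

This paper answers that question. We introduce three properties $(P_\infty)\Rightarrow(P_2)\Rightarrow(P_1)$ of an ordered Banach space, all strictly weaker than reflexivity. Theorem 4.1 proves the formula under these properties when $X$ is reflexive and the outer mappings defined on nonreflexive spaces are nondecreasing everywhere. It covers all the data allowed in [8]. Theorem 5.1 shows that, for everywhere nondecreasing outer mappings and cones that are not subspaces, the conditions are also necessary, even for the weak-star sequential formula with $\varepsilon=0$.

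For such mappings and nonzero Dedekind σ-complete Banach lattices, the exact conditions are that $X$ be reflexive and the following.

| Space | Condition | Examples |
|---|---|---|
| $Y_1,\dots,Y_{p-1}$; also $Y_0,Y_p$ if $\dim X=1$ | order continuous norm | $c_0$, $\ell^1$, $L^1$ |
| $Y_0,Y_p$ if $2\le\dim X<\infty$ | KB-space | $\ell^1$, $L^1$ |
| $Y_0,Y_p$ if $\dim X=\infty$ | reflexive | $L^q$, $1<q<\infty$ |

Our formula also distributes the tolerance $\varepsilon$ differently from [8, Theorem 4.1]. This is needed, because the sufficiency part of that theorem fails for $\varepsilon>0$ (Example 4.1).

Section 2 introduces the three properties, and Section 3 gives a criterion for the sequential sum rule. The formula is proved in Section 4 and the necessity of the conditions in Section 5. Section 6 deals with location problems.

## 2. PRELIMINARIES

All spaces are real Banach spaces, and convergence is in norm unless stated otherwise. For a proper function $f$, a point $\bar x\in\operatorname{dom}f$ and $\varepsilon\ge0$, let
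$$\partial_\varepsilon f(\bar x):=\{x^*: f(x)\ge f(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon\ \ \forall x\}.$$
The indicator function of a set $C$ is $\delta_C$, and $N_C^\varepsilon:=\partial_\varepsilon\delta_C$.

An *ordered Banach space* $(Y,K)$ is a Banach space with a closed convex cone $K$, not necessarily pointed. We write $y\le y'$ if $y'-y\in K$, and $K^*$ is the dual cone. A *supremum* of a set is an upper bound lying below all its upper bounds.

Let $(E,Q)$ be another such space and $h:E\to Y\cup\{+\infty\}$. Put $\operatorname{epi}h:=\{(u,v)\in E\times Y:h(u)\le v\}$. The mapping $h$ is *proper*, *convex* or *epi-closed* if this set is nonempty, convex or closed, respectively. It is *nondecreasing on its domain* if $h(u)\le h(u')$ for all $u\le u'$ in $\operatorname{dom}h$. It is *nondecreasing everywhere* if, in addition, $\operatorname{dom}h-Q\subseteq\operatorname{dom}h$. For every $\lambda\in K^*$, including $\lambda=0$, the function $\lambda\circ h$ equals $+\infty$ outside $\operatorname{dom}h$.

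Let $v=\{v_n\}_{n\ge1}$ be a norm bounded sequence in $Y$. A *block sequence* of $v$ is a sequence $v_n'\in C_n:=\operatorname{co}\{v_k:k\ge n\}$. Set
$$U(v):=\bigcap_n\operatorname{cl}(C_n+K),\qquad L(v):=\bigcap_n\operatorname{cl}(C_n-K).$$
We write $v_n\succsim a$ if $\operatorname{dist}(v_n-a,K)\to0$. This relation is preserved by taking block sequences and by adding null sequences. Clearly $a\in L(v)$ if and only if $v'_n\succsim a$ for some block sequence. By separation,
$$a\in L(v)\iff\langle\lambda,a\rangle\le\limsup_n\langle\lambda,v_n\rangle\quad\forall\lambda\in K^*.\tag{2.1}$$
A nondecreasing sequence $\{a_n\}$ is *dominated* (by $v$) if $a_n\le v_n$ for all $n$, with $v$ norm bounded.

**Definition 2.1.** The space $(Y,K)$ has property

- $(P_1)$ if, whenever a nondecreasing sequence is dominated by $v$ and has a supremum $a$, one has $a\in L(v)$;
- $(P_2)$ if it has $(P_1)$ and every dominated nondecreasing sequence has an upper bound;
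- $(P_\infty)$ if, for every bounded sequence $v$, the set $U(v)$ is nonempty and all its lower bounds belong to $L(v)$.

Recall that $K$ is *normal* if, for some constant $c$, $0\le y\le y'$ implies $\|y\|\le c\|y'\|$. A *KB-space* is a Banach lattice in which norm bounded nondecreasing sequences converge.

**Proposition 2.1.**

(a) *Reflexivity $\Rightarrow(P_\infty)\Rightarrow(P_2)\Rightarrow(P_1)$.*

(b) *Let $K$ be normal. A nondecreasing sequence is dominated if and only if it is norm bounded. Property $(P_1)$ holds if and only if every nondecreasing sequence having a supremum converges to it.*

(c) *A Dedekind σ-complete Banach lattice has $(P_1)$, $(P_2)$ or $(P_\infty)$ if and only if it has order continuous norm, is a KB-space or is reflexive, respectively.*

*Proof.* (a) In a reflexive space a weak cluster point $w$ of $v$ lies in $U(v)\cap L(v)$. Every lower bound of $U(v)$ is below $w$, hence in $L(v)$. Next, if $v$ dominates $\{a_n\}$, then $U(v)\subseteq a_n+K$ for all $n$. So the elements of $U(v)$ are upper bounds of $\{a_n\}$, and a supremum of $\{a_n\}$ is a lower bound of $U(v)$. Thus $(P_\infty)$ implies $(P_2)$.

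(b) The first assertion follows from $0\le a_n-a_1\le v_n-a_1$. Assume $(P_1)$, let $a=\sup a_n$, and take $v=\{a_n\}$. There are a block sequence $a_n'$ and vectors $b_n\to0$ with $a_n'\ge a-b_n$. For each $n$ and all large $m$ we get $0\le a-a_m\le b_n$, so $a_m\to a$. Conversely, $a_n\to a$ and $a_n\le v_n$ give $v_n\succsim a$.

(c) In such a lattice, the convergence property in (b) is equivalent to order continuity of the norm and to weak compactness of order intervals [11, Section 2.4]. With (b), this gives the first two equivalences.

Assume $(P_\infty)$, and let $v_n\ge0$ be bounded. For $w\in U(v)$, some block sequence satisfies $(v_n'-w)^+\to0$. Hence $v_n'-v_n'\wedge w^+\to0$. Since $[0,w^+]$ is weakly compact, Mazur's lemma yields a convergent block sequence of $v$. Treating positive and negative parts in turn, we see that every bounded sequence has a convergent block sequence. Therefore decreasing sequences of nonempty bounded closed convex sets have nonempty intersection, and $Y$ is reflexive by Šmulian's theorem. □

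**Example 2.1.** The self-adjoint trace class operators, ordered by the positive semidefinite cone, have $(P_2)$. Indeed, the norm is additive on the cone, so bounded nondecreasing sequences converge.

**Example 2.2.** The nonreflexive space $\mathbb R\times c_0$ with $K=\{(s,z):\|z\|_\infty\le s\}$ has $(P_\infty)$.

Let $v_n=(s_n,z_n)$ be bounded. Passing to a subsequence only shrinks $U(v)$ and $L(v)$, so assume that $s_n\to s$ and that $z_n\to\zeta\in\ell^\infty$ coordinatewise. Let $M\ge2\sup_n\|z_n\|_\infty$ and $\sigma=\pm1$, and let $\mathbf e_j$ be the $j$-th unit vector. Then $\|z_n+\sigma M\mathbf e_j\|_\infty=M+\sigma z_n(j)$, so $(s+M+\sigma\zeta_j,-\sigma M\mathbf e_j)\in U(v)$.

A lower bound $(\alpha,b)$ of $U(v)$ therefore satisfies $s+M+\sigma\zeta_j-\alpha\ge M+\sigma b_j$ for all $j$ and $\sigma$. This means $\|\zeta-b\|_\infty\le s-\alpha$. Since $K^*=\{(r,\xi):\|\xi\|_1\le r\}$, (2.1) gives $(\alpha,b)\in L(v)$.

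The next lemma consists of standard facts on operator ranges. We include the proof.

**Lemma 2.1.** *Let $(E,Q)$ be an ordered Banach space.*

(a) *If $E=(Q-Q)+V$ with $\dim V<\infty$, there is $c>0$ such that each $b\in E$ can be written as $q-q'+\nu$ with $q,q'\in Q$, $\nu\in V$ and $\|q'\|+\|\nu\|\le c\|b\|$.*

(b) *If $Q-Q$ has infinite codimension, there are $e_n\in E$ with $\sum_n\|e_n\|\le1$ such that $t\in\ell^1$ and $\sum_nt_ne_n\in Q-Q$ imply $t=0$.*

*Proof.* Equip $R:=Q-Q$ with the norm $|r|:=\inf\{\|q\|+\|q'\|:r=q-q',\ q,q'\in Q\}$. Since $Q$ is closed, absolutely convergent series converge in $R$. So $R$ is a Banach space continuously embedded in $E$, and (a) follows from the open mapping theorem.

For (b), we construct a biorthogonal system $(b_j,b_j^*)$ with $\|b_j\|\le2^{-j}$ and $|\langle b_j^*,r\rangle|\le|r|/j$ on $R$. Given its first $j-1$ terms, put $V:=\operatorname{span}\{b_i:i<j\}$ and $Pb:=b-\sum_{i<j}\langle b_i^*,b\rangle b_i$. The operator $R\to E/V$ is not onto, so its adjoint is not bounded below. Hence there is $b_j^*\in V^\perp$ satisfying the required bound on $R$ and $\|b_j^*\|>2^j\|P\|$. Choose $b$ with $\langle b_j^*,b\rangle=1$ and $\|b\|\le2^{-j}/\|P\|$, and set $b_j:=Pb$.

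Split $\mathbb N$ into infinite sets $N_n$ and put $e_n:=\sum_{j\in N_n}b_j$. If $r=\sum_nt_ne_n\in R$, then $|t_n|=|\langle b_j^*,r\rangle|\le|r|/j$ for all $j\in N_n$. Thus $t=0$. □

We also need the following form of the Brøndsted–Rockafellar theorem.

**Theorem 2.1** ([6]; see also [8, Theorem 2.2]). *Let $f$ be proper, convex and lower semicontinuous on a Banach space, let $\varepsilon,\mu\ge0$, and let $x_0^*\in\partial_\mu f(x_0)$. There are $x_1\in\operatorname{dom}f$ and $x_1^*\in\partial_\varepsilon f(x_1)$ such that $\|x_1-x_0\|$ and $\|x_1^*-x_0^*\|$ are at most $\sqrt{|\mu-\varepsilon|}$, and*
$$|f(x_1)-f(x_0)-\langle x_1^*,x_1-x_0\rangle|\le2|\mu-\varepsilon|.$$

## 3. SEQUENTIAL ε-SUBDIFFERENTIAL CALCULUS FOR FINITE SUMS VIA DECOUPLING

Let $F_1,\dots,F_m$ be proper, convex and lower semicontinuous on a Banach space $Z$. A *coalescing family* consists of bounded sequences $\{z_{j,n}\}_n\subseteq\operatorname{dom}F_j$, $j=1,\dots,m$, such that $z_{j,n}-z_{1,n}\to0$ for each $j$.

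**Theorem 3.1.** *For $\bar z\in\bigcap_j\operatorname{dom}F_j$, $z^*\in Z^*$ and $\varepsilon\ge0$, the following are equivalent.*

(a) *Every coalescing family satisfies*
$$D:=\liminf_n\Big[\sum_j\big(F_j(z_{j,n})-F_j(\bar z)\big)-\langle z^*,z_{1,n}-\bar z\rangle\Big]\ge-\varepsilon.$$

(b) *There are $\varepsilon_{j,n}\ge0$ and $z_{j,n}^*\in\partial_{\varepsilon_{j,n}}F_j(\bar z)$ with $\sum_j\varepsilon_{j,n}\to\varepsilon$ and $\sum_jz_{j,n}^*\to z^*$.*

(c) *There are $\varepsilon_j\ge0$ with sum $\varepsilon$, points $z_{j,n}\to\bar z$ in $\operatorname{dom}F_j$, and $z_{j,n}^*\in\partial_{\varepsilon_j}F_j(z_{j,n})$ such that $\sum_jz_{j,n}^*\to z^*$ and*
$$\rho_{j,n}:=F_j(z_{j,n})-F_j(\bar z)-\langle z_{j,n}^*,z_{j,n}-\bar z\rangle\to0\quad(j=1,\dots,m).$$

*Proof.* We may assume that $\bar z=0$ and $F_j(0)=0$ for all $j$.

(a) ⇒ (b) Fix $\eta>0$ and put $r:=(\varepsilon+\eta)/\eta$. For $w=(z,z_1,\dots,z_m)\in Z^{m+1}$, with the maximum norm, let
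$$\Lambda_N(w):=\sum_jF_j(z_j)-\langle z^*,z\rangle+N\sum_j\|z_j-z\|.$$
For some $N\in\mathbb N$ we have $\Lambda_N(w)\ge-\varepsilon-\eta$ whenever $\|w\|\le r$. Otherwise, as the $F_j$ are bounded below on bounded sets, the violating points would give a coalescing family contradicting (a).

Convexity and $\Lambda_N(0)=0$ then give $\Lambda_N(w)\ge-\eta\|w\|$ for $\|w\|>r$. Since $\|w\|\le\|z\|+\sum_j\|z_j-z\|$, we obtain, for all $w$,
$$\sum_jF_j(z_j)\ge\langle z^*,z\rangle-\eta\|z\|-(N+\eta)\sum_j\|z_j-z\|-\varepsilon-\eta.$$
The right side is concave and continuous, so a continuous affine function lies between the two sides. Being bounded above in $z$, it has the form $\sum_j\langle z_j^*,z_j\rangle+c$, and $c\ge-\varepsilon-\eta$.

It follows that the numbers $\varepsilon_j:=F_j^*(z_j^*)\ge0$ have sum at most $\varepsilon+\eta$, and $z_j^*\in\partial_{\varepsilon_j}F_j(0)$. Taking $z_1=\dots=z_m=z$ gives $\|\sum_jz_j^*-z^*\|\le\eta$. Enlarge $\varepsilon_1$ so that the sum equals $\varepsilon+\eta$, and take $\eta=1/n$.

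(b) ⇒ (a) Let $z_j^*\in\partial_{\varepsilon_j}F_j(0)$, and consider a coalescing family with $\|z_{1,n}\|\le r$. Adding the subgradient inequalities yields
$$D\ge-r\Big\|\sum_jz_j^*-z^*\Big\|-\sum_j\varepsilon_j.\tag{3.1}$$
Apply this to each term of the sequences in (b) and pass to the limit.

(b) ⇒ (c) Pass to a subsequence along which each $\varepsilon_{j,n}$ converges to some $\varepsilon_j$, and apply Theorem 2.1.

(c) ⇒ (b) One has $z_{j,n}^*\in\partial_{\varepsilon_j+|\rho_{j,n}|}F_j(0)$. □

**Remark 3.1.** Theorem 3.1 is a pointwise variant of criteria in [9, 10], and we use it only as a tool. The issue is to decide when (a) holds automatically for a composition.

## 4. SEQUENTIAL ε-SUBDIFFERENTIAL FORMULA WITH NONREFLEXIVE INTERMEDIATE SPACES

Let $X$ be a Banach space, and let $(Y_i,K_i)$, $i=0,\dots,p$, be ordered Banach spaces, where $p\ge2$. Write $h_0:=\psi$, $g_0:=\varphi$, $g_1:=g$, and
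$$(E_0,Q_0)=(E_p,Q_p):=(X,\{0\}),\qquad(E_i,Q_i):=(Y_{i+1},K_{i+1})\quad(1\le i\le p-1).$$
We call $g_0,g_1,h_1,\dots,h_{p-1}$ the *outer mappings*. The data are *admissible* if they satisfy the hypotheses placed on the mappings in [8]:

- $f$ on $X$, $g_0$ on $Y_0$ and $g_1$ on $Y_1$ are proper, convex and lower semicontinuous;
- each $h_i:E_i\to Y_i\cup\{+\infty\}$ is proper, convex and epi-closed;
- the outer mappings are nondecreasing on their domains and send $+\infty$ to $+\infty$;
- the domains are nested: $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}g_i$ for $i=0,1$, and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ for $i\ge2$.

Closedness of $K_i$ is no restriction, since it follows from the second hypothesis. We replace reflexivity of $Y_0,\dots,Y_p$ by two assumptions.

**(A1)** Each outer mapping defined on a nonreflexive space is nondecreasing everywhere.

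**(A2)** For each $i\in\{0,\dots,p\}$, at least one of the following holds:

- (a) $Y_i$ has $(P_\infty)$;
- (b) $i\in\{0,p\}$, and either $\dim X<\infty$ and $Y_i$ has $(P_2)$, or $\dim X=1$ and $Y_i$ has $(P_1)$;
- (c) $1\le i\le p-1$, $h_i$ is nondecreasing everywhere, $K_{i+1}-K_{i+1}$ has finite codimension, and $Y_i$ has $(P_1)$;
- (d) $\lambda\circ h_i$ is lower semicontinuous for all $\lambda\in K_i^*$.

We use the lifting of [7, 8]. For $z=(x,y_0,\dots,y_p)\in Z:=X\times\prod_iY_i$, let $u_i$ be its $E_i$-coordinate: $u_0=u_p=x$, and $u_i=y_{i+1}$ otherwise. Define $p+4$ proper, convex and lower semicontinuous functions by
$$F(z):=f(x),\qquad G_i(z):=g_i(y_i)\ \ (i=0,1),\qquad H_i(z):=\delta_{\operatorname{epi}h_i}(u_i,y_i)\ \ (0\le i\le p).\tag{4.1}$$
The *trajectory* of $x\in\operatorname{dom}h_0\cap\operatorname{dom}h_p$ is the point $z$ determined by $y_i=h_i(u_i)$ for all $i$. At this point the functions (4.1) add up to $\Theta(x)$.

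Three lemmas prepare the main result. In the first two, $(E,Q)$ and $(Y,K)$ are ordered Banach spaces and $h:E\to Y\cup\{+\infty\}$ is proper, convex and epi-closed.

**Lemma 4.1.** *Let $(u,v)\in\operatorname{epi}h$. Then $(u^*,-\lambda)\in N^\varepsilon_{\operatorname{epi}h}(u,v)$ if and only if*
$$\lambda\in K^*,\qquad s:=\langle\lambda,v-h(u)\rangle\le\varepsilon,\qquad u^*\in\partial_{\varepsilon-s}(\lambda\circ h)(u).$$

*Proof.* The inclusion means that
$$\langle u^*,u'-u\rangle-\langle\lambda,h(u')-h(u)\rangle-\langle\lambda,k\rangle\le\varepsilon-s\quad\forall u'\in\operatorname{dom}h,\ k\in K.$$
Taking $u'=u$ gives $\lambda\in K^*$ and $s\le\varepsilon$. For $\lambda\in K^*$, it is enough to test $k=0$. □

**Lemma 4.2.** *Let $(u_n,v_n)\in\operatorname{epi}h$, where $u_n\to u$ and $v=\{v_n\}$ is bounded. Then $u\in\operatorname{dom}h$ and $h(u)\in L(v)$ in each of the following cases:*

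1. *$Y$ has $(P_\infty)$;*
2. *$\dim E<\infty$ and $Y$ has $(P_2)$;*
3. *$u\in\operatorname{dom}h$, $h$ is nondecreasing everywhere, $Q-Q$ has finite codimension, and $Y$ has $(P_1)$;*
4. *$\lambda\circ h$ is lower semicontinuous for all $\lambda\in K^*$.*

*Proof.* *Case 1.* Since $\operatorname{epi}h$ is closed and convex, $(u,w)\in\operatorname{epi}h$ for every $w\in U(v)$. As $U(v)\ne\emptyset$, we get $u\in\operatorname{dom}h$. Moreover $h(u)$ is a lower bound of $U(v)$, so it lies in $L(v)$.

*Case 2.* Choose a relative interior point $\hat u$ of $\operatorname{dom}h$, and a polytope $P\subseteq\operatorname{dom}h$ that is a relative neighbourhood of $\hat u$. For each $j$ choose $n_j\ge j$ such that $w_j:=\hat u+j(u-u_{n_j})\in P$. By convexity, $h(w_j)\le c_j$ for some $c_j$ in the convex hull of the values of $h$ at the vertices of $P$. In particular, $\{c_j\}$ is bounded. Put
$$\xi_j:=\frac{ju+\hat u}{j+1}=\frac{ju_{n_j}+w_j}{j+1}\in\operatorname{dom}h,\qquad a_j:=h(\hat u)+\frac{j+1}{j}\big(h(\xi_j)-h(\hat u)\big).$$
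The vector $a_j-h(\hat u)$ is the difference quotient of $h$ at $\hat u$ in the direction $u-\hat u$, with step $j/(j+1)$. Hence $\{a_j\}$ is nondecreasing. The second expression for $\xi_j$ gives
$$a_j\le v_j':=v_{n_j}+\frac{c_j-h(\hat u)}{j},$$
so $\{a_j\}$ is dominated by $v'$.

A vector $w$ is an upper bound of $\{a_j\}$ exactly when
$$\frac{j}{j+1}(u,w)+\frac1{j+1}(\hat u,h(\hat u))\in\operatorname{epi}h\quad\forall j.$$
By closedness and convexity, this is equivalent to $(u,w)\in\operatorname{epi}h$. Property $(P_2)$ provides an upper bound, so $u\in\operatorname{dom}h$. The same equivalence shows that $h(u)$ is a supremum of $\{a_j\}$. By $(P_1)$ and (2.1), $h(u)\in L(v')\subseteq L(v)$. Note that only $(P_1)$ is needed if $u\in\operatorname{dom}h$ is known beforehand.

*Case 3.* Pass to a subsequence with $\|u_n-u\|\le4^{-n}$. Write $u_n-u=q_n-q_n'+\nu_n$ as in Lemma 2.1(a), and let $e:=\sum_n2^nq_n'\in Q$. Then
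$$u_n\ge u_n':=u-2^{-n}e+\nu_n\to u,$$
so $(u_n',v_n)\in\operatorname{epi}h$. The points $u_n'$ lie in the finite-dimensional space spanned by $V$, $u$ and $e$. Apply the argument of Case 2 to the restriction of $h$ to this space.

*Case 4.* Taking $\lambda=0$ shows that $\operatorname{dom}h$ is closed. The rest follows from (2.1). □

**Remark 4.1.** Combining monotone difference quotients with order properties of the cone is classical in the differentiability theory of convex operators [12, 13]. The series defining $e$ is the usual device in proofs that positive functionals are continuous.

**Lemma 4.3.** *Let $X$ be reflexive, let the data be admissible, and assume* (A1) *and* (A2). *Let $x^*\in\partial_\varepsilon\Theta(\bar x)$. Then the functions* (4.1) *satisfy Theorem* 3.1(a) *at the trajectory $\bar z$ of $\bar x$, with $z^*=(x^*,0,\dots,0)$.*

*Proof.* Suppose that some coalescing family violates (a). Denote the coordinates on which $F$, $G_i$ and $H_i$ depend by $x_n$, $y_{i,n}$ and $(u_{i,n},v_{i,n})\in\operatorname{epi}h_i$, respectively. Along a subsequence, for some $c\in\mathbb R$,
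$$f(x_n)+g_0(y_{0,n})+g_1(y_{1,n})-\langle x^*,x_n\rangle\le c<\Theta(\bar x)-\langle x^*,\bar x\rangle-\varepsilon.\tag{4.2}$$
By *blocking* we mean passing to block sequences with the same coefficients throughout the family. This preserves coalescence, (4.2), all limits and all relations $\succsim$.

Since $X$ is reflexive, after blocking we have $x_n\to x$. Then $u_{0,n}\to x$ and $u_{p,n}\to x$ as well. If $\dim X=1$, replace every $z_{j,n}$ by $(1-\tau)z_{j,n}+\tau\bar z$. For small $\tau>0$, (4.2) persists with a new $c$, and the new limit $x$ lies in both intervals $\operatorname{dom}h_0$ and $\operatorname{dom}h_p$.

Lemma 4.2 now applies to $h_0$ and $h_p$, with $Q=\{0\}$. Thus $x$ has a trajectory $(x,y_0,\dots,y_p)$, and after blocking
$$v_{i,n}\succsim y_i\tag{4.3}$$
for $i=0,p$. We prove (4.3) for $i=p-1,\dots,1$ by descending induction. If it holds for $i+1$, then $u_{i,n}\succsim y_{i+1}\in\operatorname{dom}h_i$. There are two cases.

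- Suppose that $h_i$ is nondecreasing everywhere. Choose $u_n'\le u_{i,n}$ with $u_n'\to y_{i+1}$. Then $(u_n',v_{i,n})\in\operatorname{epi}h_i$, and Lemma 4.2 gives (4.3) after blocking.
- Otherwise $Y_{i+1}$ is reflexive, and (A2)(a) or (A2)(d) holds. After blocking, $u_{i,n}\to u'\ge y_{i+1}$. By Lemma 4.2, $u'\in\operatorname{dom}h_i$, and a further blocking gives $v_{i,n}\succsim h_i(u')\ge y_i$.

In particular, $y_{i,n}\succsim y_i\in\operatorname{dom}g_i$ for $i=0,1$. Block once more, so that $\{y_{i,n}\}$ converges whenever $Y_i$ is reflexive; its limit is then above $y_i$. If $Y_i$ is not reflexive, $g_i$ is nondecreasing everywhere and $y_{i,n}$ lies above a sequence tending to $y_i$. In both cases, monotonicity and lower semicontinuity give $\liminf_ng_i(y_{i,n})\ge g_i(y_i)$.

Hence (4.2) yields $\Theta(x)-\langle x^*,x\rangle\le c$, which contradicts $x^*\in\partial_\varepsilon\Theta(\bar x)$. □

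We can now prove the formula. It involves the conditions
$$(\mathscr R)\quad\begin{cases}x_n^*+u_{0,n}^*+u_{p,n}^*\to x^*,\\ y_{i,n}^*-\lambda_{i,n}\to0&(i=0,1),\\ u_{i-1,n}^*-\lambda_{i,n}\to0&(i=2,\dots,p).\end{cases}$$
Below, $i\in\{0,1\}$ in conditions on $g_i$, and $i\in\{0,\dots,p\}$ in conditions on $h_i$.

**Theorem 4.1.** *Let $X$ be reflexive, let the data be admissible, and assume* (A1) *and* (A2). *Let $\bar x\in\operatorname{dom}\Theta$ have trajectory $(\bar x,\bar y_0,\dots,\bar y_p)$, with $E_i$-coordinates $\bar u_i$. For $\varepsilon\ge0$ and $x^*\in X^*$, the following are equivalent.*

(i) *$x^*\in\partial_\varepsilon(f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_p)(\bar x)$.*

(ii) *There are nonnegative numbers $\gamma_n,\gamma_{0,n},\gamma_{1,n},\varepsilon_{0,n},\dots,\varepsilon_{p,n}$ whose sum tends to $\varepsilon$, and functionals satisfying $(\mathscr R)$ and*
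$$\begin{cases}x_n^*\in\partial_{\gamma_n}f(\bar x),\quad y_{i,n}^*\in\partial_{\gamma_{i,n}}g_i(\bar y_i),\\ \lambda_{i,n}\in K_i^*,\quad u_{i,n}^*\in\partial_{\varepsilon_{i,n}}(\lambda_{i,n}\circ h_i)(\bar u_i).\end{cases}$$

(iii) *There are nonnegative numbers $\gamma,\gamma_0,\gamma_1,\varepsilon_0,\dots,\varepsilon_p$ with sum $\varepsilon$, points $x_n\to\bar x$ in $\operatorname{dom}f$, $y_{i,n}\to\bar y_i$ in $\operatorname{dom}g_i$ and $(u_{i,n},v_{i,n})\to(\bar u_i,\bar y_i)$ in $\operatorname{epi}h_i$, and functionals satisfying $(\mathscr R)$,*
$$\begin{cases}x_n^*\in\partial_\gamma f(x_n),\quad y_{i,n}^*\in\partial_{\gamma_i}g_i(y_{i,n}),\\ \lambda_{i,n}\in K_i^*,\quad s_{i,n}:=\langle\lambda_{i,n},v_{i,n}-h_i(u_{i,n})\rangle\le\varepsilon_i,\\ u_{i,n}^*\in\partial_{\varepsilon_i-s_{i,n}}(\lambda_{i,n}\circ h_i)(u_{i,n}),\end{cases}$$
*and*
$$\begin{cases}f(x_n)-f(\bar x)-\langle x_n^*,x_n-\bar x\rangle\to0,\\ g_i(y_{i,n})-g_i(\bar y_i)-\langle y_{i,n}^*,y_{i,n}-\bar y_i\rangle\to0,\\ \langle\lambda_{i,n},v_{i,n}-\bar y_i\rangle-\langle u_{i,n}^*,u_{i,n}-\bar u_i\rangle\to0.\end{cases}$$

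*Proof.* Apply Theorem 3.1 to the functions (4.1), with $z^*=(x^*,0,\dots,0)$. By Lemma 4.3, (i) implies (a). Conversely, (a) applied to constant families located at trajectories gives (i).

An approximate subgradient of any function in (4.1) vanishes in the coordinates on which that function does not depend. Its remaining components form an approximate subgradient of $f$ or $g_i$, or an approximate normal $(u_i^*,-\lambda_i)$ to $\operatorname{epi}h_i$, and conversely. The condition $\sum_jz_{j,n}^*\to z^*$, read coordinatewise, is $(\mathscr R)$. By Lemma 4.1, (b) is therefore (ii), and (c) is (iii). □

**Remark 4.2.** (1) If all $Y_i$ are reflexive, then (A1) and (A2)(a) hold. Statement (iii) implies statement (ii) of [8, Theorem 4.1], and the two coincide for $\varepsilon=0$.

(2) Alternative (A2)(d) is in the spirit of the continuous case of [5]. Alternatives (a)–(c) require no semicontinuity beyond epi-closedness.

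In [8], the slack $s_{i,n}$ and the subgradient of $\lambda_{i,n}\circ h_i$ are each allowed the full tolerance, written there as $\mu_i\varepsilon_i$. The sufficiency proof then lets $\mu_i\to0$, although $\varepsilon_i$ depends on $\mu_i$. The next example shows that the slack has to be subtracted.

**Example 4.1.** Let $X=\mathbb R^2$, $(Y_0,K_0)=(\mathbb R,\mathbb R_+)$, $f=\delta_{\mathbb R\times\{0\}}$ and $\varphi=\delta_{(-\infty,0]}$. Let $g,h_1,\dots,h_p$ be zero. Define $\psi(s,t):=t^2/s-t$ for $0\le t\le s$, with $\psi(0,0):=0$, and $\psi:=+\infty$ elsewhere. These data are admissible, and $\Theta=\delta_{\mathbb R_+\times\{0\}}$. For $\bar x=(1,0)$, the vector $x^*=(-1,0)$ lies in $\partial_\eta\Theta(\bar x)$ only if $\eta\ge1$.

Take $x_n=\bar x$, $x_n^*=(0,n^2-2n)$, $y_{0,n}=0$, $y_{0,n}^*=\lambda_{0,n}=n^2$, and
$$u_{0,n}^*=(-1,2n-n^2),\qquad u_{0,n}=\Big(1,\frac{1-2^{-1/2}}n\Big),\qquad v_{0,n}=\psi(u_{0,n})+\frac1{2n^2}.$$
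Keep the other points on the trajectory, and let the other functionals be zero. On $\operatorname{dom}\psi$, the function $\chi_n:=n^2\psi-u_{0,n}^*$ equals $(s-nt)^2/s\ge0$. We have $\chi_n(u_{0,n})=\frac12$ and $\chi_n(\bar x)=1$. Hence $u_{0,n}^*\in\partial_{1/2}(n^2\psi)(u_{0,n})$, $s_{0,n}=\frac12$, and
$$n^2v_{0,n}-\langle u_{0,n}^*,u_{0,n}-\bar x\rangle=\chi_n(u_{0,n})-\chi_n(\bar x)+\tfrac12=0.$$
So statement (ii) of [8, Theorem 4.1] holds with $\varepsilon=\mu_0\varepsilon_0=\frac12$ and all other tolerances zero, while $x^*\notin\partial_{1/2}\Theta(\bar x)$.

## 5. NECESSITY OF THE CONDITIONS ON THE SPACES

We first turn a dominated sequence into a convex mapping. Let $\{a_n\}$ be nondecreasing in $(Y,K)$ and dominated by $v$. After a translation, $a_1=0$. Put
$$\Gamma(s,t):=\sum_{n\ge1}(s-nt)^+(a_{n+1}-a_n)\qquad(s\ge0,\ t>0).$$
The sum is locally finite. Thus $\Gamma$ is continuous, convex, positively homogeneous and nonincreasing in $t$. Moreover,
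$$\Gamma(1,1/N)=\frac1N\sum_{n\le N}a_n\le\tilde v_N:=\frac1N\sum_{n\le N}v_n.\tag{5.1}$$
Keeping only the first $N-1$ terms of the series, we also obtain
$$\Gamma(s_k,t_k)\le w_k,\quad(s_k,t_k,w_k)\to(s,0,w)\quad\Longrightarrow\quad sa_N\le w\ \ \forall N.\tag{5.2}$$

**Lemma 5.1.** *Let $(E,Q)$ and $(Y,K)$ be ordered Banach spaces with $Q\ne E$ and $K\ne Y$. Suppose that $Y$ fails $(P_1)$, or that $Y$ fails $(P_\infty)$ and $Q-Q$ has infinite codimension. Then there are*

- *a convex, epi-closed, everywhere nondecreasing mapping $h:E\to Y\cup\{+\infty\}$ with $h(0)=0$;*
- *a functional $\lambda\in K^*$ with $\lambda\circ h\le0$ on $\operatorname{dom}h$;*
- *a bounded sequence $(u_n,w_n)\in\operatorname{epi}h$ with $u_n\to0$ and $\langle\lambda,w_n\rangle\le-1$.*

*Proof.* Suppose that $(P_1)$ fails. Take $\{a_n\}$ and $v$ as above, with a supremum $a\notin L(v)$. Define
$$\kappa(t):=\Gamma(1,t)-a\ \ (t>0),\qquad\kappa(0):=0,\qquad\kappa(t):=+\infty\ \ (t<0).$$
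Then $\kappa\le0$ on $\mathbb R_+$ and $\kappa$ is nonincreasing. It is epi-closed by (5.2), because $a$ is a supremum. For $0<\tau<1$, the inequality $(1-n\tau t)^+\le\tau(1-nt)^++1-\tau$ gives $\kappa(\tau t)\le\tau\kappa(t)$. So $\kappa$ is convex.

Choose $q^*\in Q^*\setminus\{0\}$ and $e\in E$ with $\langle q^*,e\rangle=-1$. Put
$$h(u):=\kappa(-\langle q^*,u\rangle),\qquad u_n:=e/n,\qquad w_n:=\tilde v_n-a.$$
By (5.1), $(u_n,w_n)\in\operatorname{epi}h$. By (2.1), some $\lambda\in K^*$ satisfies $\limsup_n\langle\lambda,v_n-a\rangle<-1$. The same then holds for $\langle\lambda,w_n\rangle$, and it remains to discard finitely many terms.

Now suppose that $(P_\infty)$ fails and $Q-Q$ has infinite codimension. There are a bounded sequence $v$ and a lower bound $a$ of $U(v)$ with $a\notin L(v)$. This also covers the case $U(v)=\emptyset$, since $L(v)\ne Y$ by (2.1). After translating and discarding finitely many terms, we have $U(v)\subseteq K$ and $\langle\lambda,v_n\rangle\le-1$ for some $\lambda\in K^*$ and all $n$.

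Take $\{e_n\}$ from Lemma 2.1(b). For $t\in\ell^1$ put $Tt:=\sum_nt_ne_n$ and $St:=\sum_nt_nv_n$. Let $\Delta:=\{t\in\ell^1:t\ge0,\ \|t\|_1\le1\}$, and define
$$h(Tt-q):=St\quad(t\in\Delta,\ q\in Q),\qquad h:=+\infty\ \text{ elsewhere}.$$
By Lemma 2.1(b), $Tt-q\le Tt'-q'$ forces $t=t'$. Thus $h$ is well defined and nondecreasing everywhere. It is convex, $\lambda\circ h\le0$ on its domain, and $h(e_n)=v_n$. So we may take $(u_n,w_n)=(e_n,v_n)$, once $h$ is shown to be epi-closed.

Let $Tt^k-q^k\to u$ and $St^k\le w^k\to w$, with $t^k\in\Delta$ and $q^k\in Q$. Along a subsequence, $t^k\to t\in\Delta$ coordinatewise, and $r^k:=(t^k-t)^+$ satisfies $\|r^k\|_1\to c$. Since $\sum_n\|e_n\|<\infty$, we have $Tt^k\to Tt$. Hence $u\in Tt-Q$ and $h(u)=St$.

Dominated convergence gives $\|(t^k-t)^-\|_1\to0$, so $St^k-St-Sr^k\to0$. If $c=0$, it follows that $St\le w$. If $c>0$, then $\operatorname{dist}(Sr^k/c,\operatorname{co}\{v_n:n\ge m\})\to0$ for each $m$, because $r^k\to0$ coordinatewise. Consequently $(w-St)/c\in U(v)\subseteq K$. In both cases $h(u)\le w$. □

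**Lemma 5.2.** *Let $X$ be a Banach space and $(Y,K)$ an ordered Banach space. Suppose that $X$ is not reflexive, or that $\dim X\ge2$ and $Y$ contains a dominated nondecreasing sequence with no upper bound. Then there are*

- *a convex epi-closed mapping $h:X\to Y\cup\{+\infty\}$ with $h(0)=0$;*
- *a closed convex cone $A\subseteq X$ with $A\cap\operatorname{dom}h=\{0\}$, and $\xi\in A^*$;*
- *bounded sequences $x_n\in A$ and $(u_n,w_n)\in\operatorname{epi}h$ with $\langle\xi,x_n\rangle=1$ and $x_n-u_n\to0$.*

*Proof.* In the first case, identify $X$ with $\mathbb R\times X_0$, where $X_0$ is nonreflexive. By James' theorem, some $\zeta\in X_0^*$ of norm one does not attain its norm. Choose unit vectors $z_n$ with $\langle\zeta,z_n\rangle\to1$. Let $A:=\{(s,z):\|z\|\le s\}$ and $\xi(s,z):=s$. Let $h$ be $0$ on $\{(s,z):s=\langle\zeta,z\rangle\}$ and $+\infty$ elsewhere. Take $x_n=(1,z_n)$, $u_n=(\langle\zeta,z_n\rangle,z_n)$ and $w_n=0$.

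In the second case, identify a plane in $X$ with $\mathbb R^2$. Let $h:=\Gamma$ on $\{s\ge0,\ t>0\}$, $h(0):=0$, and $h:=+\infty$ elsewhere. This mapping is convex. In (5.2), the absence of an upper bound forces $s=0$ and $w\ge0$, so $h$ is epi-closed. Take $A:=\mathbb R_+\times\{0\}$ and a continuous extension $\xi$ of $(s,t)\mapsto s$. By (5.1), we may take $x_n=(1,0)$, $u_n=(1,1/n)$ and $w_n=\tilde v_n$. □

The first case of this lemma is a standard use of James' theorem. The new content of the next result lies in the conditions on $Y_0,\dots,Y_p$.

**Theorem 5.1.** *Let $X\ne\{0\}$ be a Banach space, and let $(Y_i,K_i)$, $0\le i\le p$, be ordered Banach spaces such that no $K_i$ is a linear subspace. Consider all admissible data whose outer mappings are nondecreasing everywhere. The following are equivalent.*

(I) *For all such data and all $\bar x\in\operatorname{dom}\Theta$, $x^*\in X^*$ and $\varepsilon\ge0$, statements* (i)–(iii) *of Theorem* 4.1 *are equivalent.*

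(II) *For all such data and every minimizer $\bar x\in\operatorname{dom}\Theta$ of $\Theta$, statement* (ii) *holds for $\varepsilon=0$ and $x^*=0$ with weak-star convergence in $(\mathscr R)$.*

(III) *The following three conditions hold:*

- *$X$ is reflexive;*
- *$Y_0$ and $Y_p$ have $(P_1)$ if $\dim X=1$, $(P_2)$ if $2\le\dim X<\infty$, and $(P_\infty)$ if $\dim X=\infty$;*
- *for $1\le i\le p-1$, $Y_i$ has $(P_1)$ if $K_{i+1}-K_{i+1}$ has finite codimension, and $(P_\infty)$ otherwise.*

*Proof.* (III) ⇒ (I) follows from Theorem 4.1, and (I) ⇒ (II) is clear.

(II) ⇒ (III) Assume that (III) fails. We construct data that vanish at the origin, satisfy $\Theta=\delta_{\{0\}}$, and have the following property for some $C>0$:

(∗) For every $\tau\in(0,1]$, the functions (4.1) have a coalescing family bounded by $C\tau$ along which their values add up to at most $-\sqrt\tau$.

Such data contradict (II). Indeed, weak-star convergent sequences are bounded. So (II) would give approximate subgradients $z_{j,k}^*$ of the functions (4.1) at $0$, with tolerances tending to $0$ and $\|\sum_jz_{j,k}^*\|\le M$. By (3.1), $-\sqrt\tau\ge-CM\tau$, which is false for small $\tau$.

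Let $\theta(t):=-\sqrt{-t}$ for $t\le0$ and $\theta(t):=+\infty$ for $t>0$. This function is convex, lower semicontinuous and nondecreasing. Since (III) fails, one of the following two cases occurs.

*Case 1: Lemma 5.1 applies to $(E_i,Q_i)$ and $(Y_i,K_i)$ for some $i$.* Take $f:=\delta_{\{0\}}$, $h_i:=h$ and $\lambda_i:=\lambda$. For $1\le l<i$, choose $k_l\in K_l$ and $\lambda_l\in K_l^*$ with $\langle\lambda_l,k_l\rangle=1$. This is possible because $K_l$ is closed and is not a subspace. Define
$$h_l(y):=\langle\lambda_{l+1},y\rangle k_l\ \text{ if }\langle\lambda_{l+1},y\rangle\le0,\qquad h_l(y):=+\infty\ \text{ otherwise}.$$
Put $g_0:=\theta\circ\lambda_0$ if $i=0$, and $g_1:=\theta\circ\lambda_1$ if $i\ge1$. Let all remaining mappings be zero. These data are admissible, and the outer mappings are nondecreasing everywhere.

Let $z_n\in Z$ have $Y_i$-coordinate $\tau w_n$, $Y_l$-coordinate $\tau\langle\lambda,w_n\rangle k_l$ for $1\le l<i$, and all other coordinates zero. Use $z_n$ for every function in (4.1) except $H_i$. For $H_i$, replace the $E_i$-coordinate by $\tau u_n$; note that $\tau(u_n,w_n)\in\operatorname{epi}h$ because $h(0)=0$. This family is coalescing, and the sum of the values is $\theta(\tau\langle\lambda,w_n\rangle)\le-\sqrt\tau$.

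*Case 2: Lemma 5.2 applies to $X$ and $Y_i$ for some $i\in\{0,p\}$.* Take $f:=\theta\circ(-\xi)+\delta_A$ and $h_i:=h$, and let all remaining mappings be zero. Let $z_n$ have $X$-coordinate $\tau u_n$, $Y_i$-coordinate $\tau w_n$, and all other coordinates zero. Use $z_n$ for every function except $F$, for which the $X$-coordinate is replaced by $\tau x_n$. This family is coalescing, and the sum of the values is $-\sqrt\tau$.

In both cases (∗) holds. □

The positive cone of a Banach lattice generates the space. Proposition 2.1(c) therefore gives the following.

**Corollary 5.1.** *Let $X\ne\{0\}$, and let $Y_0,\dots,Y_p$ be nonzero Dedekind σ-complete Banach lattices. Then* (I) *holds if and only if $X$ is reflexive, all $Y_i$ have order continuous norm, and $Y_0,Y_p$ are moreover KB-spaces when $2\le\dim X<\infty$ and reflexive when $\dim X=\infty$.*

**Remark 5.1.** Assumption (A1) cannot be removed from Theorem 4.1. Let $Y_1$ be any nonreflexive Banach lattice. There are a closed subspace $M$ with $M\cap K_1=\{0\}$, a functional $\xi$, and a bounded sequence $m_n\in M$ with $m_n^-\to0$ and $\langle\xi,m_n\rangle=-1$. Since $Y_1$ contains a sublattice isomorphic to $\ell^1$ or $c_0$ [11, Section 2.4], it suffices to exhibit them in these two spaces.

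- In $\ell^1$, take $M=\{y:\sum_ky_k/k=0\}$, $\xi(y)=-\sum_{k\ge2}y_k$ and $m_n=\mathbf e_n-\mathbf e_1/n$ for $n\ge2$.
- In $c_0$, take $M=\{y:y_{2k}=y_{2k+1}-y_{2k-1}\ \forall k\}$ and $\xi(y)=-y_1$. Let $m_n\in M$ have odd coordinates $y_{2k-1}=(1-(k-1)/n)^+$.

The function $g:=\theta\circ\xi+\delta_M$ is nondecreasing on its domain, where no two distinct points are comparable. Take $f=\delta_{\{0\}}$ and all other mappings zero, so that (A2)(d) holds. Use the $Y_1$-coordinate $\tau m_n$ for $G_1$ and $\tau m_n^+$ for the other functions in (4.1), all other coordinates being zero. Then (∗) holds, and the formula fails.

## 6. SEQUENTIAL ε-OPTIMALITY CONDITIONS FOR LOCATION PROBLEMS WITH INFINITELY MANY DEMAND POINTS

We consider a countable version of the location models of [14, 8]:
$$(\mathscr{LP})\qquad\inf_{x\in C}\ (j^+\circ h_1\circ h_2)(x),$$
where

- $C$ and $C_k$ ($k\in\mathbb N$) are closed convex subsets of $\mathbb R^d$ with $0\in C_k$, the gauge of $C_k$ is $j_{C_k}$, and $b_k\in\mathbb R^d$ are the demand points;
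- the functions $f_k:\mathbb R\to[0,+\infty]$ are convex, nondecreasing and lower semicontinuous;
- $h_2(x):=(j_{C_k}(x-b_k))_k$ for $x\in\mathbb R^d$, and $h_1(u):=(f_k(u_k))_k$ for $u\in\ell^1$, with value $+\infty$ whenever the sequence is not in $\ell^1$;
- $h_2(\operatorname{dom}h_2)\subseteq\operatorname{dom}h_1$, which holds for instance if $f_k(t)\le ct$ for all $k$ and all $t\ge0$;
- $j^+(y):=j(y^+)$, where $j$ is a continuous gauge on $\ell^1$ with $j(y)\le j(y')$ whenever $|y|\le|y'|$.

Weights can be absorbed in the sets $C_k$. The intermediate spaces are not reflexive, and $\operatorname{dom}h_1$ need not be closed, as $f_k(t)=kt^+$ shows.

**Theorem 6.1.** *Let $\bar x\in C\cap\operatorname{dom}h_2$, $\bar y_2:=h_2(\bar x)$, $\bar y_1:=h_1(\bar y_2)$ and $\varepsilon\ge0$. Then $\bar x$ is an ε-optimal solution of $(\mathscr{LP})$ if and only if there are $\eta_{1,n},\dots,\eta_{4,n}\ge0$ whose sum tends to $\varepsilon$, multipliers $\alpha_n,\beta_n\in\ell^\infty_+$, and*
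$$x_n^*\in N_C^{\eta_{1,n}}(\bar x),\quad y_n^*\in\partial_{\eta_{2,n}}j^+(\bar y_1),\quad u_n^*\in\partial_{\eta_{3,n}}(\alpha_n\circ h_1)(\bar y_2),\quad z_n^*\in\partial_{\eta_{4,n}}(\beta_n\circ h_2)(\bar x)$$
*such that*
$$x_n^*+z_n^*\to0,\qquad\|y_n^*-\alpha_n\|_\infty\to0,\qquad\|u_n^*-\beta_n\|_\infty\to0.$$

*Proof.* The components of $h_1$ and $h_2$ are nonnegative. So their epigraphs are described by coordinatewise inequalities alone, and are closed and convex. The mappings $h_1$ and $j^+$ are nondecreasing everywhere, and $j^+$ is convex and continuous. Since $\ell^1$ is a KB-space, (A2)(b) holds for $h_2$ and (A2)(c) holds for $h_1$. Apply Theorem 4.1 with $p=2$, $f=\delta_C$, $g=j^+$, $Y_0=\mathbb R$, $\varphi=0$, $\psi=0$ and $x^*=0$. □
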